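\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{On Extremal Partial Fourier Matrices\\ and Sharp Low Entropy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

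\begin{abstract}
We find the sharp relations between restricted isometry, low entropy isometry and the null entropy property, both for arbitrary matrices and, asymptotically, for partial Fourier matrices. The Fourier examples come from a transference theorem. Any fixed matrix with unit columns can be imitated, with each coordinate repeated $L$ times, by $O(L(\ln L)^2\ln N)$ suitably chosen rows of the Fourier matrix of any order $N$ above a power of $L$. The kernel and the restricted isometry constants are reproduced with errors that vanish as $L$ and the sparsity grow.

For arbitrary matrices and $s\ge2$ we prove $\tilde\delta_s\le\frac{3\sqrt s-1}{\sqrt s+1}\delta_s$, with the best factor for each $s$. If $\delta_s\le\delta$ and $\frac13\le\delta<1$, kernel vectors satisfy $\|h\|_1^2\ge\frac{4(1-\delta)}{1+\delta}s\|h\|_2^2$, which is optimal as $s\to\infty$. For partial Fourier matrices the optimal factors as $s\to\infty$ are $2$ and, when $\sqrt2-1\le\delta<1$, $\frac{4(1-\delta^2)}{(1+\delta^2)^2}$.
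\end{abstract}

\section{Introduction}
A uniform recovery theorem usually has two steps. A probabilistic argument bounds an isometry constant, and a deterministic argument turns this bound into information about the kernel. Andersson and Str\"omberg \cite{AS} carry out both steps for random sampling matrices, with partial Fourier matrices as their example. They offer two routes. One uses the restricted isometry constants $\delta_s$. The other replaces the size of the support by the entropy $\|x\|_1^2/\|x\|_2^2$, and uses the low entropy isometry constants $\tilde\delta_t$ and the null entropy property.

We ask how far the deterministic step can be improved. This involves two questions. What are the best constants in the implications between these properties? And how much better do they become for partial Fourier matrices? The second question needs a new kind of example. The standard extremal matrices \cite{DG,CZ} are multiples of projections with a one-dimensional kernel. A partial Fourier matrix of interest has few rows and a circulant Gram matrix, and its kernel contains every translate of each kernel vector.

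Our main result, theorem \ref{thm:main}, builds such examples from arbitrary matrices. It shows that, for large sparsity, the Fourier structure improves these implications only through the normalization of the columns. The same is true of the implication from $\delta_{2s}$ to the null space property (corollary \ref{cor:nsp}). For the entropy properties we compute the optimal constants in both classes (theorems \ref{thm:all} and \ref{thm:unit}, corollary \ref{cor:sharp}). The rows in our examples are specially chosen, and we make no claim about typical uniformly sampled rows.

Section \ref{sec:cmp} discusses earlier work. Section \ref{sec:prel} gives the definitions and states the entropy inequalities, which are proved in the appendix. Section \ref{sec:lem} collects the tools for the construction, which is carried out in section \ref{sec:main}.

\section{Comparisons with previous results}\label{sec:cmp}
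Write $\nu(A)$ for the least entropy of a nonzero vector in $\ker A$. The relations that we sharpen are the following.

\begin{proposition}[\cite{AS}, Proposition 3.13, parts 2 and 3]
If $s\le t$ then $\delta_s\le\tilde\delta_t$. If $\tilde\delta_t<1$ then $\nu(A)\ge t$.
\end{proposition}

Reverse bounds for $\tilde\delta_t$ in terms of $\delta_k$ are known, see Loh and Wainwright \cite{LW}. The closest one is Oliveira's transfer principle \cite{Ol}, proved by Maurey's method. It gives $\tilde\delta_t\le(1+\frac{2t}{k-1})\delta_k$ in general and $\tilde\delta_t\le(1+\frac t{k-1})\delta_k$ for unit columns. The leading terms of our upper bounds for $\tilde\delta_t$ are therefore not new. We add the exact factor for arbitrary matrices when $t\le k^2$, and show that the smaller factor is asymptotically attained by partial Fourier matrices.

It is also classical that restricted isometry bounds $\nu(A)$ from below, see Kashin and Temlyakov \cite{KT}. We know of no earlier determination of the optimal bound. For large $s$ and $\delta_{2s}=4/\sqrt{41}$, the constant of \cite[Theorem 3.8]{AS}, Oliveira's inequality gives about $0.60s$. The optimal values are about $1.85s$ for arbitrary matrices and $2.52s$ for partial Fourier matrices.

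For the null space property and arbitrary matrices, Cai and Zhang \cite{CZ} replaced $4/\sqrt{41}$ by $1/\sqrt2$, which matches the examples of Davies and Gribonval \cite{DG}. We borrow from \cite{CZ} the idea of averaging over sparse vectors inside a quadratic identity, and from \cite{DG} the projection examples. Our averaging uses pivotal sampling \cite{DT}, and our splitting of a vector is the one underlying the $k$-support norm \cite{AFS}.

The probabilistic step has been improved in \cite{HR,BDJR,BIK}. At fixed distortion, Burstein, Iosevich and Krause \cite{BIK} need $O(s\ln(2s)\ln(2\mathrm eN/s))$ rows of a flat unitary matrix, even for low entropy vectors. The lower bounds in \cite{BLM,BLLMR} concern uniformly random rows and obtain kernel vectors from subgroups. Our construction uses no subgroups, so it applies to prime $N$, and it prescribes the isometry constants together with the kernel.

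\section{Preliminaries}\label{sec:prel}
Vectors and matrices are complex. The extremal vectors for the entropy bounds will be real, so their sharpness does not depend on this convention. We write $\|\cdot\|$ for the operator norm, $M_T$ for a principal submatrix, $[n]=\{1,\dots,n\}$ and $e(u)=\exp(2\pi\mathrm iu)$. The unit circle $\T$ carries normalized Haar measure.

\subsection{Sparsity and Restricted Isometry}
Given a matrix $A$, put
\[
M=A^*A-I,\qquad Q(v)=\langle Mv,v\rangle,\qquad \delta_k=\delta_k(A)=\max_{|T|\le k}\|M_T\|.
\]
We say that $A$ has \emph{unit columns} if the diagonal of $M$ is zero. We write $A\in NSP(s)$ if $\|h_S\|_1<\|h_{S^c}\|_1$ for all $|S|\le s$ and all nonzero $h\in\ker A$.

When coordinates are repeated many times, a support can use a fraction of each original coordinate. This leads to the following constants.

\begin{definition}
For real $\kappa>0$, the \emph{fractional isometry constant} is
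\[
\delta^*_\kappa(A)=\max\Big\{\|P^{1/2}MP^{1/2}\|:\ P=\diag(p),\ 0\le p_i\le1,\ \sum_ip_i\le\kappa\Big\}.
\]
\end{definition}
Equivalently, $\delta^*_\kappa$ is the best constant in
\begin{equation}\label{eq:frac}
|Q(v)|\le\delta^*_\kappa\sum_{p_i>0}\frac{|v_i|^2}{p_i},\qquad \supp v\subset\supp p,
\end{equation}
for all such $p$. Clearly $\delta^*_\kappa$ is nondecreasing in $\kappa$, and scaling $p$ shows that $\delta^*_\kappa/\kappa$ is nonincreasing.

\begin{proposition}\label{prop:frac}
If $A$ has unit columns and $k\ge2$ is an integer, then $\delta_k\le\delta_k^*\le(1+3/\sqrt k)\delta_k$.
\end{proposition}
\begin{proof}
The first inequality is immediate. If $v$ has $j>k$ nonzero entries, average over the $k$-subsets $T$ of its support. The diagonal is zero, so $\E Q(v_T)=\frac{k(k-1)}{j(j-1)}Q(v)$, while $\E\|v_T\|_2^2=\frac kj\|v\|_2^2$. Hence $|Q(v)|\le\frac{j-1}{k-1}\delta_k\|v\|_2^2$.

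Now take $v,p$ as in \eqref{eq:frac}. Let $\xi_i$ be independent Bernoulli variables with means $p_i$, and set $V_i=v_i\xi_i/p_i$ and $n_i=\sum_{l\ne i}\xi_l$. Then $Q(v)=\E Q(V)$. Since $n_i$ is independent of $V_i$,
\[
|Q(v)|\le\delta_k\sum_i\frac{|v_i|^2}{p_i}\,\E\max\Big(1,\frac{n_i}{k-1}\Big).
\]
The mean and variance of $n_i$ are at most $k$. The last expectation is thus at most $1+(1+\sqrt k/2)/(k-1)\le1+3/\sqrt k$.
\end{proof}

\subsection{Entropy and Low Entropy Isometry}
Following \cite{AS}, let $\Ent(v)=\|v\|_1^2/\|v\|_2^2$ for $v\ne0$, and
\[
\tilde\delta_t=\sup_{\Ent(v)\le t}\frac{|Q(v)|}{\|v\|_2^2},\qquad
\nu(A)=\inf\{\Ent(h):0\ne h\in\ker A\}.
\]
The null entropy property of order $t$ says that $\nu(A)\ge t$. Our bounds involve $\gamma(k,t)=1+(\sqrt t-1)^2/(k-1)$ and two continuous functions on $(0,1)$,
\[
\Phi(\delta)=\begin{cases}\dfrac{1+\delta}{2\delta},&\delta\le\frac13,\\[2ex]
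\dfrac{4(1-\delta)}{1+\delta},&\delta\ge\frac13,\end{cases}
\qquad
\Psi(\delta)=\begin{cases}\dfrac1\delta,&\delta\le\sqrt2-1,\\[2ex]
\dfrac{4(1-\delta^2)}{(1+\delta^2)^2},&\delta\ge\sqrt2-1.\end{cases}
\]

\begin{theorem}\label{thm:all}
Let $A$ be any matrix, $k\ge2$ an integer and $0<\delta<1$.
\begin{enumerate}
\item For $t\ge1$ we have $\tilde\delta_t\le(2\gamma(k,t)-1)\delta_k$. If $t\le k^2$, no smaller factor is valid for all matrices.
\item If $\delta_k\le\delta$, then $\nu(A)\ge k\Phi(\delta)$. Some matrix has $\delta_k\le\delta$ and $\sqrt\nu\le\sqrt{k\Phi(\delta)}+1$.
\item If $t\ge2$ and $\tilde\delta_t\le\delta$, then $\nu(A)\ge t\frac{1+\delta}{2\delta}$. Some matrix has $\tilde\delta_t\le\delta$ and $\nu=\lceil t\frac{1+\delta}{2\delta}\rceil$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:unit}
Let $A$ have unit columns, and let $k\ge2$ be an integer and $0<\delta<1$.
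\begin{enumerate}
\item For $t\ge1$ we have $\tilde\delta_t\le\gamma(k,t)(1+3/\sqrt k)\delta_k$.
\item If $(1+3/\sqrt k)\delta_k\le\delta$, then $\nu(A)\ge k\Psi(\delta)$.
\item If $t\ge2$ and $\tilde\delta_t\le\delta$, then $\nu(A)\ge(1+5/\sqrt t)^{-1}\,t/\delta$.
\end{enumerate}
\end{theorem}

\subsection{Partial Fourier matrices}
A \emph{partial Fourier matrix} of order $N$ is a matrix
\[
A=m^{-1/2}\big(e(bx/N)\big)_{x\in\Omega,\ b\in\Z_N},
\]
where $\Omega\subset\Z_N$ has $m$ elements. It has unit columns, so theorem \ref{thm:unit} applies. We will show that all three parts are asymptotically optimal within this class.

\section{Preparatory lemmas and inequalities}\label{sec:lem}
We use the following case of a sampling theorem that does not require isotropy.

\begin{proposition}[\cite{BDJR}, Theorem 1.1]\label{prop:sample}
There are absolute constants $c_0,c_1,\theta_0>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\C^N$ with $\|X\|_\infty\le1$. Let $\mathcal U\subset\{v:\|v\|_1\le\sqrt s\}$, $0<\theta<\theta_0$ and $m\ge c_0\theta^{-2}s\ln(\mathrm eN)\ln^2(s/\theta)$. Then, with probability at least $1-2\exp(-\theta^2m/s)$,
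\[
\sup_{v\in\mathcal U}\Big|\frac1m\sum_{j=1}^m|\langle v,X_j\rangle|^2-\E|\langle v,X\rangle|^2\Big|
\le c_1\theta\Big(1+\sup_{v\in\mathcal U}\E|\langle v,X\rangle|^2\Big).
\]
\end{proposition}

\begin{lemma}\label{lem:bessel}
For $\ell\in\Z$ and $\rho>0$, the Bessel functions satisfy
\[
|J_\ell(\rho)|\le\min(1,\rho)^{|\ell|},\qquad |J_\ell(\rho)|\le(1+\rho^2)^{-1/6}.
\]
\end{lemma}
\begin{proof}
The classical bounds $|J_\ell|\le1$ and $|J_\ell(\rho)|\le(\rho/2)^{|\ell|}/|\ell|!$ give the first inequality. They also give the second when $\rho\le1$ and $\ell\ne0$. For $\rho\le1$, the power series gives $0<J_0(\rho)\le1-\rho^2/6\le(1+\rho^2)^{-1/6}$. For $\rho\ge1$, use Landau's bound $|J_\ell(\rho)|\le0.79\rho^{-1/3}$, valid for all $\ell$ \cite{La}.
\end{proof}

\subsection{A covering estimate}
Call a family $(a_\alpha)$ in $\Z_N$ \emph{free} if $\sum_\alpha\xi_\alpha a_\alpha\ne0$ for every integer vector $\xi$ with $0<\|\xi\|_1\le8$. Put $\cA=\{a_\alpha\}$. Call distinct $b,b'\in\Z_N$ \emph{adjacent} if $b-b'\in\cA-\cA$, and call the sets $c+\cA$ and $c-\cA$ \emph{copies} of $\cA$. The next lemma will show that different copies hardly interact inside a small support. Its last step is the counting argument of K\H{o}v\'ari, S\'os and Tur\'an.

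\begin{lemma}\label{lem:cover}
Let $(a_\alpha)$ be free and $T\subset\Z_N$, $|T|\le k$. There are disjoint sets $T_1,T_2,\ldots\subset T$, each contained in a copy of $\cA$, such that all but $7k^{5/3}$ of the ordered adjacent pairs in $T$ lie within a single $T_j$.
\end{lemma}
\begin{proof}
A point $b$ outside a copy has at most two neighbours in it. By symmetry it suffices to consider $c+\cA$. If $b$ is adjacent to $c+a_\alpha$, then $b-c=a_\alpha+a_\beta-a_{\beta'}$ with $\beta'\ne\beta$. Also $\beta'\ne\alpha$, since $b\notin c+\cA$. By freeness $b-c$ determines the vector $\mathbf e_\alpha+\mathbf e_\beta-\mathbf e_{\beta'}$, which leaves at most two choices for $\alpha$.

Next, two distinct points $b,b'$ either have at most four common neighbours, or all their common neighbours lie in two copies. Indeed, a common neighbour is $b-a_\alpha+a_\beta$, where $b-b'=(a_\alpha-a_\beta)+(a_{\alpha'}-a_{\beta'})$, $\alpha\ne\beta$ and $\alpha'\ne\beta'$. The nonzero vector $\xi=\mathbf e_\alpha-\mathbf e_\beta+\mathbf e_{\alpha'}-\mathbf e_{\beta'}$ is determined by $b-b'$. If $\|\xi\|_1=4$, there are at most four choices for $(\alpha,\beta)$. Otherwise $\xi=\mathbf e_{\alpha_0}-\mathbf e_{\beta_0}$, and either $\alpha=\alpha_0$ or $\beta=\beta_0$. The neighbour then lies in $b-a_{\alpha_0}+\cA$ or in $b+a_{\beta_0}-\cA$.

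Let $r=k^{1/3}$. While some copy contains at least $r$ remaining points of $T$, remove all the remaining points of that copy and let them form the next $T_j$. There are at most $k/r$ steps. By the first observation, each step separates at most $4k$ ordered adjacent pairs. In the final remainder, two distinct points have at most $4r$ common neighbours. The degrees there satisfy $\sum\deg^2\le5k^2r$, so $\sum\deg\le(5k^3r)^{1/2}$. The total is at most $(4+\sqrt5)k^{5/3}$.
\end{proof}

\section{Transference theorem}\label{sec:main}
Fix a matrix $B$ with $n$ columns, not necessarily normalized, and let $d=\dim\ker B$. For an integer $L$ put $\cI=[n]\times[L]$, and let $i(\alpha)$ be the first coordinate of $\alpha\in\cI$. Distinct points $a_\alpha\in\Z_N$, $\alpha\in\cI$, define an \emph{$L$-fold repetition map} $R:\C^n\to\C^N$ by
\[
(Rv)_{a_\alpha}=L^{-1/2}v_{i(\alpha)},
\]
with all other entries zero. It is an isometry, and $\Ent(Rv)=L\Ent(v)$.

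The main work is to find the right distribution for the rows. We state this as a lemma and prove it at the end of the section.

\begin{lemma}\label{lem:key}
Let $\kappa_0\ge n$ be an integer. Suppose that $L$ is large enough in terms of $B$ and $\kappa_0$, and that $N\ge L^{200(d+1)}$. Put $\eta=(L^2\ln N)^{-1}$. There are an $L$-fold repetition map $R$ and a probability measure $\mu$ on $\Z_N$ with the following properties. Here $\hat\mu(b)=\sum_x\mu(x)e(bx/N)$, $\Sigma=(\hat\mu(b'-b))_{b,b'}$, and $C$ depends only on $B$ and $\kappa_0$.
\begin{enumerate}
\item $\big|\max_{|T|\le k}\|\Sigma_T-I\|-\delta^*_{k/L}(B)\big|\le CL^{-1/6}$ for $1\le k\le\kappa_0L$.
\item $\|R^*\Sigma R-B^*B\|\le CL^{-1/2}$.
\item $|\sum_b(Rh)_be(bx/N)|\le C\eta\|h\|_2$ for $h\in\ker B$ and $x\in\supp\mu$.
\item $\mu(x)\le N^{-1/2}$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $B$ be any matrix with $n$ columns, $d=\dim\ker B$, and $\kappa_0,\eps>0$. There are $L_0$ and $C$, depending only on $B,\kappa_0,\eps$, such that the following holds for all integers $L\ge L_0$ and $N\ge L^{200(d+1)}$. There are a partial Fourier matrix $A$ of order $N$ with at most $CL(\ln L)^2\ln N$ rows and an $L$-fold repetition map $R$ such that:
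\begin{enumerate}
\item $|\delta_k(A)-\delta^*_{k/L}(B)|\le\eps$ for all $1\le k\le\kappa_0L$.
\item $\big|\|ARv\|_2^2-\|Bv\|_2^2\big|\le\eps\|v\|_2^2$ for all $v\in\C^n$.
\item For every $h\in\ker B$ there is $h'\in\ker A$ with $\|h'-Rh\|_1\le\eps\|h\|_2$. If $h$ is real, so is $h'$.
\end{enumerate}
If $B$ has unit columns, then in particular, for integers $2\le j\le\kappa_0$,
\[
\delta_j(B)-\eps\le\delta_{jL}(A)\le(1+3/\sqrt j)\,\delta_j(B)+\eps.
\]
\end{theorem}
\begin{proof}
We may assume that $\kappa_0\ge n$ is an integer. Take $R$ and $\mu$ from lemma \ref{lem:key}, and draw $m=\lceil C'L(\ln L)^2\ln N\rceil$ independent points from $\mu$. They are distinct except with probability at most $m^2N^{-1/2}$, which tends to zero as $L\to\infty$.

Apply proposition \ref{prop:sample} to $X=(e(-bx/N))_b$, with $s=\kappa_0L$ and $\mathcal U$ the set of $s$-sparse unit vectors. On $\mathcal U$ we have $\E|\langle v,X\rangle|^2=\langle\Sigma v,v\rangle\le2+\|B^*B-I\|$. Choosing $\theta$ small and then $C'$ large, we obtain a partial Fourier matrix $A$, with row set $\Omega\subset\supp\mu$, such that
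\[
\|(A^*A-\Sigma)_T\|\le\eps/2\qquad\text{for all }|T|\le\kappa_0L.
\]
Parts 1 and 2 follow for large $L$, and proposition \ref{prop:frac} gives the last assertion.

For part 3, let $\Omega'=\Omega\cup(-\Omega)$ if $h$ is real and $\Omega'=\Omega$ otherwise. The matrix $A'=(e(bx/N))_{x\in\Omega',b\in\Z_N}$ satisfies $A'A'^*=NI$, and each entry of $A'Rh$ has modulus at most $C\eta\|h\|_2$. Put $h'=Rh-N^{-1}A'^*A'Rh$. Then $A'h'=0$, so $Ah'=0$, and $h'$ is real when $h$ is. Finally,
\[
\|h'-Rh\|_1\le\sqrt N\|h'-Rh\|_2=\|A'Rh\|_2\le C\sqrt{2m}\,\eta\|h\|_2,
\]
and $\sqrt m\,\eta\to0$ as $L\to\infty$, uniformly in $N$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $0<\delta<1$ and $\tau,\eps>0$. For all large integers $k$ and all $N\ge k^{400}$, each of the following is satisfied by some partial Fourier matrix of order $N$ with $O_{\delta,\tau,\eps}(k(\ln k)^2\ln N)$ rows:
\begin{enumerate}
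\item $\delta_k\le\delta$ and $\tilde\delta_{\tau k}\ge(1+\tau-\eps)\delta$.
\item $\delta_k\le\delta$ and $\nu\le(1+\eps)k\Psi(\delta)$.
\item $\tilde\delta_k\le\delta$ and $\nu\le(1+\eps)k/\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $\delta'<\delta$ close to $\delta$. We specify $B$ by giving $M=B^*B-I$, and apply theorem \ref{thm:main} with a sufficiently small error.

1. Take a large integer $\kappa$ and put $t=\tau\kappa$, $\gamma=\gamma(\kappa,t)$ and $\lambda=(\sqrt t-1)/(\kappa-1)\in[0,1]$. In $\R^{1+l}$ let
\begin{equation}\label{eq:gw}
g=(1,\lambda,\dots,\lambda),\qquad w=\Big(1,\frac{\sqrt t-1}l,\dots,\frac{\sqrt t-1}l\Big).
\end{equation}
The $\kappa$ largest squared entries of $g$ sum to $\gamma$. Moreover $\langle g,w\rangle=\gamma$, $\Ent(w)\le t$, and $\|w\|_2\to1$ as $l\to\infty$. For $M=\delta'gg^*/\gamma$ we get $\delta^*_\kappa(B)=\delta'$ and $Q(w)=\delta'\gamma$. Since $\gamma\to1+\tau$ as $\kappa\to\infty$, we can fix $\kappa$ and $l$ so that $Q(w)>(1+\tau-\eps)\delta\|w\|_2^2$. Now take $L=\lfloor k/\kappa\rfloor$. Then $\Ent(Rw)\le\tau k$ and $\delta^*_{k/L}(B)\to\delta'$ as $k\to\infty$, which proves the claim.

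2. It suffices to find $\kappa\ge1$ and $B$, with kernel spanned by a real vector $h$, such that $\delta^*_\kappa(B)\le\delta'$ and $\Ent(h)/\kappa$ is arbitrarily close to $\Psi(\delta')$. We then take $L=\lceil k/\kappa\rceil\le k$, and part 3 of the theorem makes $\Ent(h')/L$ close to $\Ent(h)$.

If $\delta'\le\sqrt2-1$, let $h$ be the constant unit vector in $\R^l$, $M=-hh^*$ and $\kappa=\delta'l$. Then $\delta^*_\kappa(B)=\delta'$ and $\Ent(h)/\kappa=1/\delta'$.

If $\delta'>\sqrt2-1$, define $\theta>0$ and $\beta\in(0,\pi/2)$ by
\[
\theta^2=\frac{1-\delta'^2}2,\qquad\sin\beta=\frac{\sqrt2(1-\delta'^2)}{1+\delta'^2}.
\]
In $\R^{1+l}$ let $f_0=(1,0,\dots,0)$ and $f_1=l^{-1/2}(0,1,\dots,1)$. Put $\kappa=\theta^2l$ and
\[
h=f_0\cos\beta+f_1\sin\beta,\quad u=-f_0\sin\beta+f_1\cos\beta,\quad M=-hh^*+\frac{\delta'^2}{\theta^2}uu^*.
\]
Then $I+M$ is positive semidefinite, with kernel spanned by $h$. In the variables $\langle v,f_0\rangle$ and $\theta^{-1}\langle v,f_1\rangle$, the form $Q(v)$ has a $2\times2$ matrix with determinant $-\delta'^2$ and trace
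\[
-(1-\delta'^2)+\frac{(1+\delta'^2)^2}{2(1-\delta'^2)}\sin^2\beta=0.
\]
Its eigenvalues are therefore $\pm\delta'$. For $v,p$ as in \eqref{eq:frac}, Cauchy--Schwarz gives
\[
|Q(v)|\le\delta'\Big(|v_0|^2+\frac1\kappa\Big|\sum_{i=1}^lv_i\Big|^2\Big)\le\delta'\sum_i\frac{|v_i|^2}{p_i}.
\]
Thus $\delta^*_\kappa(B)\le\delta'$. As $l\to\infty$, $\Ent(h)/\kappa\to\theta^{-2}\sin^2\beta=\Psi(\delta')$.

3. Choose $0<\delta''<\min(\delta',\delta-\delta',\sqrt2-1)$. Apply part 2 with the constant $\delta''$, a smaller $\eps$, and the order $k'=\lceil\delta''k/\delta'\rceil\le k$. The resulting bound for $\nu/k$ is as close to $1/\delta'$ as we wish. Part 1 of theorem \ref{thm:unit} gives $\tilde\delta_k\le\delta''+\delta'+o(1)$, which is less than $\delta$ for large $k$.
\end{proof}

Table \ref{tab} lists the resulting constants for $k=2s$.

\begin{table}[h!]
\caption{The best lower bound for $\nu/s$ implied by $\delta_{2s}\le\delta$, as $s\to\infty$ (rounded).}\label{tab}
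\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\delta$&$1/3$&$(\sqrt5-2)^{1/2}$&$4/\sqrt{41}$&$2/3$&$1/\sqrt2$\\\hline
all matrices, $2\Phi(\delta)$&4&2.77&1.85&1.60&1.37\\\hline
partial Fourier, $2\Psi(\delta)$&6&4&2.52&2.13&1.78\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
The entropy route to recovery in \cite{AS} requires $\nu>4s$. This follows from $\delta_{2s}<1/3$, and $1/3$ cannot be increased. For partial Fourier matrices and $s\to\infty$ the boundary is $(\sqrt5-2)^{1/2}\approx0.486$. So even in that class, $\delta_{2s}<4/\sqrt{41}$ does not imply the entropy condition.
\end{remark}

Transference also shows that \cite[Theorem 3.8]{AS} can asymptotically be improved for partial Fourier matrices exactly as far as for all matrices with unit columns. We do not evaluate the common limit below.

\begin{corollary}\label{cor:nsp}
Let $\Delta_U(s)$ be the infimum of $\delta_{2s}(A)$ over matrices $A\notin NSP(s)$ with unit columns. Let $\Delta_F(s)$ be the same infimum over partial Fourier matrices. Then $\Delta_U(s)$ and $\Delta_F(s)$ converge to the same limit as $s\to\infty$.
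\end{corollary}
\begin{proof}
Let $B\notin NSP(j)$ have unit columns. After adding at most one index to a violating set, we have $h\in\ker B$ and $|S|\le j+1$ with $\|h_S\|_1>\|h_{S^c}\|_1$. For large $s$, apply theorem \ref{thm:main} with $L=\lfloor s/(j+1)\rfloor$. The vector $h'$ shows that $A\notin NSP(s)$. Since $2s/L\le2j+3$,
\[
\delta_{2s}(A)\le\delta^*_{2j+3}(B)+\eps\le\Big(1+\frac3{2j}\Big)\Big(1+\frac3{\sqrt{2j}}\Big)\delta_{2j}(B)+\eps.
\]
Hence $\limsup\Delta_F\le\liminf\Delta_U$. Also $\Delta_U\le\Delta_F$, and two equal columns show that $\Delta_U\le1$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:key}]
All constants depend only on $B$ and $\kappa_0$. Put $M=B^*B-I$, and define a matrix indexed by $\cI$ by
\[
\cM_{\alpha\beta}=L^{-1}M_{i(\alpha)i(\beta)}.
\]
We first construct a distribution on $\T^\cI$ with correlations close to $\cM$ and small higher moments. We then move it to $\Z_N$, and finally estimate all small submatrices of $\Sigma$.

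\medskip\noindent\emph{Step 1: a density on the torus.}
For $z\in\T^\cI$ define $S(z)\in\C^n$ by $S_i(z)=L^{-1/2}\sum_{i(\alpha)=i}\bar z_\alpha$. For $\xi\in\Z^\cI$ and $\omega\in\C^n$ let
\[
c_\xi(\omega)=\int z^\xi\exp\big(\mathrm i\re\langle S(z),\omega\rangle\big)\,dz,
\quad\text{so that}\quad
|c_\xi(\omega)|=\prod_\alpha\Big|J_{\xi_\alpha}\Big(\frac{|\omega_{i(\alpha)}|}{\sqrt L}\Big)\Big|.
\]
Suppose $\|\xi\|_1\ge r$, where $r\in\{0,4,6\}$. Use the first bound of lemma \ref{lem:bessel} on at most six factors whose orders $|\xi_\alpha|$ sum to at least $r$, and the second bound on the others. For $L\ge120$ we have $(L-6)/6\ge L/12$, and $(1+u/L)^L$ increases with $L$ for $u\geq0$. Therefore
\begin{equation}\label{eq:c}
|c_\xi(\omega)|\le L^{-r/2}\|\omega\|_2^rK(\omega),\qquad K(\omega)=\prod_{i=1}^n\Big(1+\frac{|\omega_i|^2}{120}\Big)^{-10}.
\end{equation}
By Fourier inversion, the image under $S$ of the measure $z^\xi dz$ has a continuous density $p_\xi$, with $|p_\xi|\le C\int|c_\xi|$. By \eqref{eq:c}, the gradient of $p_0$ is bounded uniformly in $L$. Also $c_0(\omega)\to\exp(-\|\omega\|_2^2/4)$ as $L\to\infty$. Dominated convergence shows that $p_0(u)\to\pi^{-n}\exp(-\|u\|_2^2)$ uniformly. So on any fixed ball, $p_0$ is bounded below by a positive constant for large $L$.

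Fix a radial, compactly supported, Lipschitz probability density $\varphi$ on $\C^n$ with $\int uu^*\varphi(u)\,du=I$. Define
\[
\Gamma=B^*B+\eta^2I,\qquad W(u)=\frac{\varphi(\Gamma^{-1/2}u)}{\det\Gamma},\qquad F(z)=\frac{W(S(z))}{p_0(S(z))},
\]
where $W/p_0$ is taken to be zero off the support of $W$. That support lies in a fixed ball. Thus $F$ is a probability density on $\T^\cI$, under which $S$ has density $W$ and $\E SS^*=\Gamma$. We have $\det\Gamma\ge c\eta^{2d}$ and $\|\Gamma^{-1/2}\|\le\eta^{-1}$. Hence both the supremum of $F$ and its Lipschitz constant for the distance $\|z-z'\|_1$ are at most $C\eta^{-2d-1}$.

If $h\in\ker B$, then $\Gamma^{1/2}h=\eta h$. Wherever $F(z)\ne0$, it follows that
\begin{equation}\label{eq:ker}
\Big|L^{-1/2}\sum_\alpha h_{i(\alpha)}z_\alpha\Big|=|\langle\Gamma^{1/2}h,\Gamma^{-1/2}S(z)\rangle|\le C\eta\|h\|_2.
\end{equation}

Consider the moments $f(\xi)=\int z^\xi F(z)\,dz$. The density $F$ is invariant under a common rotation of all coordinates. So $f(\xi)=0$ unless $\sum_\alpha\xi_\alpha=0$, and in that case $\|\xi\|_1$ is even. It is also invariant under permutations within each of the $n$ blocks. Let $\alpha\ne\beta$ lie in blocks $i$ and $j$. Expanding $\E S_i\bar S_j=\Gamma_{ij}$ shows that $f(\mathbf e_\beta-\mathbf e_\alpha)$ equals $\Gamma_{ij}/L$ if $i\ne j$, and $(\Gamma_{ii}-1)/(L-1)$ if $i=j$. Thus
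\begin{equation}\label{eq:f2}
f(\mathbf e_\beta-\mathbf e_\alpha)=\cM_{\alpha\beta}+O(L^{-2}).
\end{equation}
For the higher moments we use $|f(\xi)|=|\int Wp_\xi/p_0|\le C\int|c_\xi|$. Parseval's identity gives $\sum_\xi|c_\xi(\omega)|^2=1$, so by \eqref{eq:c}
\[
\Big(\sum_{\|\xi\|_1\ge6}|c_\xi(\omega)|^4\Big)^{1/4}\le L^{-3/2}\|\omega\|_2^3K(\omega)^{1/2}.
\]
The right side is integrable. From \eqref{eq:c} with $r=4$ and from Minkowski's inequality we get
\begin{equation}\label{eq:f4}
\max_{\|\xi\|_1=4}|f(\xi)|\le CL^{-2},\qquad\sum_{\|\xi\|_1\ge6}|f(\xi)|^4\le CL^{-6}.
\end{equation}

\medskip\noindent\emph{Step 2: passing to $\Z_N$.}
Put $H(z)=F(z)-\sum_{\|\xi\|_1\le4}f(\xi)z^{-\xi}$, a real function. The moduli of the subtracted coefficients sum to $O(L^2)$. So the supremum and the Lipschitz constant of $H$ are at most $\Lambda=C\eta^{-2d-1}$. By the assumption on $N$, for large $L$,
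\begin{equation}\label{eq:size}
\Lambda^4L^7\le CL^{16d+15}(\ln N)^{8d+4}\le CN^{2/25}(\ln N)^{8d+4}\le N^{1/10}.
\end{equation}
Choose the $a_\alpha\in\Z_N$ independently and uniformly, and let $\zeta(x)=(e(a_\alpha x/N))_\alpha$. With coordinatewise products, define
\[
\Theta(z,z',z'')=H(z)H(z')H(z'')H(zz'\overline{z''}).
\]
The integral of $\Theta$ is the sum of the fourth powers of the moduli of the Fourier coefficients of $H$. By \eqref{eq:f4} it is at most $CL^{-6}$. The same identity on $\Z_N$ reads
\[
Z:=\sum_b\Big|\frac1N\sum_xH(\zeta(x))e(bx/N)\Big|^4=\frac1{N^3}\sum_{x_1,x_2,x_3}\Theta(\zeta(x_1),\zeta(x_2),\zeta(x_3)).
\]
We compare $\E Z$ with $\int\Theta$ by a coupling. Let $D=\lfloor N^{1/5}\rfloor$. Call $(x_1,x_2,x_3)$ \emph{generic} if $\sum_jq_jx_j\ne0$ in $\Z_N$ for all $q\in\Z^3$ with $0<\|q\|_\infty<D$. Each such equation holds for a proportion at most $D/N$ of the triples. The proportion of nongeneric triples is therefore at most $8N^{-1/5}$.

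Fix a generic triple. Let $y_{\alpha j}\in\T$ be independent of each other and of the $a_\alpha$, with the Fej\'er distribution $\E y^q=(1-|q|/D)_+$. Then $\E|1-y|^2=2/D$. Every nontrivial Fourier coefficient of the law of $(y_{\alpha j}e(a_\alpha x_j/N))_{j=1}^3$ vanishes: by genericity if $\|q\|_\infty<D$, and by the choice of $y$ otherwise. These triples are thus uniform on $\T^3$, independently for different $\alpha$. The Lipschitz bound gives
\[
\Big|\E\Theta(\zeta(x_1),\zeta(x_2),\zeta(x_3))-\int\Theta\Big|\le C\Lambda^4LD^{-1/2}.
\]
For nongeneric triples we use $|\Theta|\le\Lambda^4$. With \eqref{eq:size} this yields $\E Z\le CL^{-6}$.

The family $(a_\alpha)$ fails to be free with probability at most $8(2nL+1)^8/N<1/2$. By Markov's inequality we can fix a free family with $Z\le2CL^{-6}$. Then, uniformly in $b$,
\[
\frac1N\sum_xF(\zeta(x))e(bx/N)=\sum_{\|\xi\|_1\le4,\ \xi\cdot a=b}f(\xi)+O(L^{-3/2}).
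\]
By freeness the sum on the right has at most one term, and for $b=0$ it equals $1$. Let $\mu$ be the probability measure proportional to $F(\zeta(x))$. By \eqref{eq:f2} and \eqref{eq:f4}, for $b\ne0$,
\begin{equation}\label{eq:mu}
\hat\mu(b)=O(L^{-3/2})+\begin{cases}\cM_{\alpha\beta},&b=a_\beta-a_\alpha,\\0,&b\notin\cA-\cA.\end{cases}
\end{equation}
Part 3 of the lemma follows from \eqref{eq:ker}. Part 4 follows from $\mu(x)\le C\Lambda/N$ and \eqref{eq:size}.

\medskip\noindent\emph{Step 3: submatrices of $\Sigma$.}
A principal submatrix of $\cM$ with $Lp_i$ indices in block $i$ has norm $\|P^{1/2}MP^{1/2}\|$, where $P=\diag(p)$. Rounding $p_i$ down to a multiple of $1/L$ changes $\sqrt{p_i}$ by at most $L^{-1/2}$. Hence
\begin{equation}\label{eq:model}
\delta^*_{k/L}(B)-CL^{-1/2}\le\max_{|T|\le k}\|\cM_T\|\le\delta^*_{k/L}(B).
\end{equation}
By \eqref{eq:mu}, $\|\Sigma_\cA-I-\cM\|\le CL^{-1/2}$. This proves part 2 and the lower estimate in part 1.

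For the upper estimate let $T\subset\Z_N$ with $|T|\le k\le\kappa_0L$, and take $T_1,T_2,\dots$ from lemma \ref{lem:cover}. Form a block diagonal matrix on $T$ as follows. On $T_j\subset c+\cA$ use the corresponding principal submatrix of $\cM$, on $T_j\subset c-\cA$ use its transpose, and put zero elsewhere. By \eqref{eq:model} this matrix has norm at most $\delta^*_{k/L}(B)$.

By \eqref{eq:mu}, it differs from $\Sigma_T-I$ by $O(L^{-1})$ in at most $7k^{5/3}+k$ entries, and by $O(L^{-3/2})$ in the rest. The Frobenius norm of the difference is $O(L^{-1/6})$. This proves part 1.
\end{proof}

\section{Appendix}
\subsection{Proof of theorem \ref{thm:all}}
We begin with a splitting of a vector into large and small entries.

\begin{lemma}\label{lem:split}
Let $w$ have more than $k\ge2$ nonzero entries. Choose $\lambda>0$ so that the numbers $p_i=\min(1,|w_i|/\lambda)$ sum to $k$. Write $w=x+y$, where $x$ consists of the entries with $|w_i|\ge\lambda$, and put $\sigma=\lambda\|y\|_1=\sum_{p_i>0}|y_i|^2/p_i$. Then $\sigma\le\|w\|_1^2/k$. If $\Ent(w)\le t$, then also
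\[
\|x\|_2^2+\sigma\le\gamma(k,t)\|w\|_2^2.
\]
\end{lemma}
\begin{proof}
Let $j=|\supp x|$ and $u_i=(|w_i|-\lambda)_+$. Then $\|y\|_1=(k-j)\lambda$ and $\|w\|_1=k\lambda+\|u\|_1$. This gives $\sigma\le k\lambda^2\le\|w\|_1^2/k$.

Now normalize $\|w\|_2=1$. If $u\ne0$, then $1\ge\|u\|_2^2+2\lambda\|u\|_1+\lambda^2\ge(\|u\|_2+\lambda)^2$. So in every case $\|u\|_2^2\le(1-\lambda)^2$, and
\[
\|x\|_2^2+\sigma=\|u\|_2^2+2\lambda\|w\|_1-k\lambda^2\le1+2\lambda(\sqrt t-1)-(k-1)\lambda^2\le\gamma(k,t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pivot}
In the setting of lemma \ref{lem:split} there is a random vector $Y$, supported in $\supp y$, such that $x+Y$ is $k$-sparse and
\begin{equation}\label{eq:Y}
\E Y=y,\qquad\|Y\|_2^2=\sigma,\qquad|\E Q(Y-y)|\le\delta_2(\sigma-\|y\|_2^2).
\end{equation}
Moreover, for every vector $v$ and every $t\ge2$,
\begin{equation}\label{eq:ext}
|Q(v)|\le\tilde\delta_t\Big(\|v\|_2^2+2\big(\|v\|_1^2/t-\|v\|_2^2\big)_+\Big).
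\end{equation}
\end{lemma}
\begin{proof}
Let $V$ be the final value of a finite martingale that starts at $v$ and has $2$-sparse increments. Cross terms between increments have mean zero, so
\begin{equation}\label{eq:mart}
|\E Q(V)-Q(v)|=|\E Q(V-v)|\le\delta_2(\E\|V\|_2^2-\|v\|_2^2).
\end{equation}
We use steps that move modulus between two nonzero coordinates, keeping their phases and the sum of their moduli. Each step goes to one of two endpoints, with probabilities that make its mean zero.

Start at $y$. Its moduli lie in $[0,\lambda]$ and sum to $(k-j)\lambda$. If one of them lies in $(0,\lambda)$, then so does another. Move between these two until one reaches $0$ or $\lambda$. After finitely many steps there are exactly $k-j$ nonzero entries, all of modulus $\lambda$. This proves \eqref{eq:Y}.

For \eqref{eq:ext} we may assume $\Ent(v)>t$. Move between two nonzero coordinates until one vanishes or the entropy reaches $t$. After finitely many steps $\Ent(V)=t$, so $\|V\|_2^2=\|v\|_1^2/t$. Now use \eqref{eq:mart} and $\delta_2\le\tilde\delta_t$.
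\end{proof}

\begin{proof}[Proof of theorem \ref{thm:all}]
1. Let $\Ent(w)\le t$. We may assume that $w$ is not $k$-sparse. Since $Q(w)=\E Q(x+Y)-\E Q(Y-y)$, the two lemmas give
\[
|Q(w)|\le\delta_k\big(2(\|x\|_2^2+\sigma)-\|w\|_2^2\big)\le(2\gamma(k,t)-1)\delta_k\|w\|_2^2.
\]
For sharpness take $g$ and $w$ from \eqref{eq:gw} with $\kappa=k$. The condition $t\le k^2$ ensures $\lambda\le1$ there. With $\gamma=\gamma(k,t)$ and $A^*A=(1-\delta)I+2\delta gg^*/\gamma$, we have $\delta_k=\delta$ and $Q(w)/\|w\|_2^2\to(2\gamma-1)\delta$ as $l\to\infty$.

2. A nonzero $h\in\ker A$ is not $k$-sparse, so we can split $h=x+y$. Let $z=\delta^{-1}x+cy$ with $c>0$. Since $Mh=-h$,
\begin{equation}\label{eq:polar}
Q(h-z)-Q(h+z)=4\big(\delta^{-1}\|x\|_2^2+c\|y\|_2^2\big).
\end{equation}
The vectors $U_\pm=(1\pm\delta^{-1})x+(1\pm c)Y$ are $k$-sparse, and
\[
\E Q(U_\pm)=Q(h\pm z)+(1\pm c)^2\,\E Q(Y-y).
\]
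By \eqref{eq:Y}, the left side of \eqref{eq:polar} is at most
\[
\delta\big(2(1+\delta^{-2})\|x\|_2^2+2(1+c^2)\sigma+4c(\sigma-\|y\|_2^2)\big).
\]
Rearranging gives
\[
(\delta^{-2}-1)\|x\|_2^2+2c(1+\delta^{-1})\|y\|_2^2\le(1+c)^2\sigma\le(1+c)^2\|h\|_1^2/k.
\]
Take $c=\min(1,\frac{1-\delta}{2\delta})$. The first coefficient is then at least the second, so
\[
\Ent(h)\ge k\,\frac{2c(1+\delta^{-1})}{(1+c)^2}=k\Phi(\delta).
\]

For the examples put $\rho=2\delta/(1+\delta)$ and $A=\sqrt{1+\delta}\,(I-hh^*)$, where $\|h\|_2=1$. Then $\nu(A)=\Ent(h)$, and $\delta_k\le\delta$ provided that the $k$ largest squared entries of $h$ sum to at most $\rho$. If $\delta\le1/3$, take $h$ constant with $\lceil k/\rho\rceil=\lceil k\Phi(\delta)\rceil$ entries. If $\delta>1/3$, take $h=(h_0,r,\dots,r)$ with $2k$ entries $r=\sqrt{(1-\rho)/(k+1)}$ and $h_0=\sqrt{1-2kr^2}$. Since $\rho>1/2$ we have $h_0\ge r$, so the sum in question equals $\rho$. Also $\|h\|_1\le1+2\sqrt{k(1-\rho)}=1+\sqrt{k\Phi(\delta)}$.

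3. A nonzero $h\in\ker A$ has $\Ent(h)>t$. Then \eqref{eq:ext} gives $1\le\delta(2\Ent(h)/t-1)$, which is the claimed bound. For the example use the same $A$, with $h$ constant on $\lceil t/\rho\rceil$ coordinates. If $\Ent(v)\le t$, then $|\langle v,h\rangle|^2\le\rho\|v\|_2^2$, so $\tilde\delta_t\le\delta$.
\end{proof}

\subsection{Proof of theorem \ref{thm:unit}}
1. Let $\Ent(w)\le t$, with $w$ not $k$-sparse. Lemma \ref{lem:split} and \eqref{eq:frac} give $|Q(w)|\le\delta_k^*(\|x\|_2^2+\sigma)\le\gamma(k,t)\delta^*_k\|w\|_2^2$. Now apply proposition \ref{prop:frac}.

2. By proposition \ref{prop:frac}, $\delta_k^*\le\delta$. Estimate both terms on the left of \eqref{eq:polar} by \eqref{eq:frac}, with the numbers $p_i$ of lemma \ref{lem:split} for $h$. This gives
\[
(\delta^{-2}-1)\|x\|_2^2+\frac{2c}\delta\|y\|_2^2\le(1+c^2)\sigma\le(1+c^2)\|h\|_1^2/k.
\]
For $c=\min(1,\frac{1-\delta^2}{2\delta})$ the first coefficient is at least the second. Hence $\Ent(h)\ge\frac{2ck}{\delta(1+c^2)}=k\Psi(\delta)$.

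3. Normalize a nonzero $h\in\ker A$ by $\|h\|_1=t$. Since $\Ent(h)>t$, we have $\|h\|_2^2<t$. So there is $\lambda\in(0,1]$ with $\sum_i|h_i|\max(|h_i|,\lambda)=t$. Let $V_i=h_i\xi_i/p_i$ on $\supp h$, where the $\xi_i$ are independent Bernoulli variables with means $p_i=\min(1,|h_i|/\lambda)$.

Both $\|V\|_1$ and $\|V\|_2^2$ have mean $t$ and variance at most $t$. Writing $D=\|V\|_1-t$, we obtain
\[
\E\big(\|V\|_1^2/t-\|V\|_2^2\big)_+\le2\,\E D_++\frac{\E D^2}t+\E(t-\|V\|_2^2)_+\le\tfrac32\sqrt t+1.
\]
The diagonal of $M$ is zero, so $\E Q(V)=Q(h)=-\|h\|_2^2$. Applying \eqref{eq:ext} to $V$ gives $\|h\|_2^2\le\delta(t+3\sqrt t+2)\le\delta t(1+5/\sqrt t)$. Since $\Ent(h)=t^2/\|h\|_2^2$, the proof is complete.\qed

\end{document}
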